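# Distribution-Free Identification of FIR Systems from Binary Input and Output Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an FIR system of order $N$ whose input and output are each compared with one adjustable threshold in each of $T$ time slots, by quantizers that neither compute nor store. We give a scheme that is strongly consistent for all jointly stationary ergodic inputs and noises, provided that the noise is independent of the current regressor and a necessary excitation condition holds. No density, symmetry or finite moment is required. Under summable strong mixing, the estimate is asymptotically normal at rate $T^{-1/2}$. We then consider centred i.i.d. inputs that satisfy a spread condition, with i.i.d. noise and known bounds $B$, $\sigma^2$ and $\sigma_w^2$ on the parameter norm, input power and noise power. For $N\ge3$ and $T\gtrsim N\log N$, the minimax mean squared error is shown to be of order $\min\{B^2,N(B^2+\sigma_w^2/\sigma^2)/T\}$. The upper bound uses thresholds drawn in advance. The lower bound covers all adaptive thresholds, and holds even for a noise-free system with known Gaussian input distribution.

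## I. Introduction

A comparator is among the cheapest sensors to build, and its readings are among the cheapest to transmit. When both sides of a plant are monitored by comparators, the estimator sees neither the regressor nor the prediction error. It is then natural to ask how much must be known about the signals before the plant can be identified, and how much accuracy is lost.

Much is known when only the output is quantized [1]. For Gaussian noise, an adaptive threshold increases the asymptotic variance by only a factor $\pi/2$ [2]. Unknown noise distributions are treated in [3] for random thresholds and in [4] for a fixed threshold. These methods use the exact input. A quantizer that sees both signals and can compute attains the unquantized Cramér–Rao bound [5].

For binary observations of both signals, first order systems were studied in [6] for Gaussian distributions and in [7] for symmetric ones. Our starting point is the work of Leong, Weyer and Nair [8], who proved strong consistency for every order when the input and noise are i.i.d. Gaussian. For other i.i.d. distributions they used quantizers that compute and store averages of unquantized data. They remarked that consistency appears difficult to obtain without such quantizers when $N>1$, and they left convergence rates open. The later method of [9] comes with an asymptotic variance, but also relies on Gaussian signals.

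Random thresholds were used for identification in [10]. More recently they have been used to estimate covariances [11], and hence to carry out least squares on independent one-bit samples [12], [13]. The analysis in [12] needs fourth moments. Hill and Slawski [13] need bounded or sub-Gaussian data, and their mean squared error is $O(\log^2T/T)$ in the unbounded case. Both take two bits from each regressor entry. Hill and Slawski also discuss a loss of efficiency that grows with the signal-to-noise ratio, and prove a lower bound for one regressor under their particular protocol.

This paper keeps the simple quantizers of [8], with one comparison per sample. Its contributions are:

- We remove the Gaussian and i.i.d. assumptions without introducing moment conditions. Consistency needs only stationarity and ergodicity, independence of the noise from the current regressor, and excitation. Summable strong mixing gives asymptotic normality and an almost sure rate (Theorem 1). For i.i.d. signals we also give a consistent recursive scheme (Theorem 2).
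- For i.i.d. inputs of known scale, and under a spread condition, we give a finite-sample bound whose constant does not depend on $N$ (Theorem 3).
- For $N\ge3$ and $T\gtrsim N\log N$, we prove a matching lower bound for all adaptive threshold rules (Theorem 4 and Corollary 1). In the worst case, binary observation of both signals costs a factor of order one plus the signal-to-noise ratio.

Section II presents the distribution-free schemes. Section III determines the optimal error for i.i.d. inputs. The longer proofs are in the Appendix.

## II. Identification Without Distributional Assumptions

### A. Data Generating System and Model

The system is
$$y_t=b^\top\phi_t+w_t,\qquad \phi_t=(u_{t-1},\dots,u_{t-N})^\top,$$
with input $u_t$, noise $w_t$ and unknown $b\in\mathbb R^N$. Here $N$ is a known upper bound on the order. At times $t=1,\dots,T$ the estimator receives
$$s_t=\operatorname{sgn}(u_t-c_t),\qquad r_t=\operatorname{sgn}(y_t-d_t),$$
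where $\operatorname{sgn}(v)$ equals $1$ for $v>0$ and $-1$ otherwise.

A *threshold scheme* chooses the real numbers $c_t,d_t$ from the earlier bits and a random seed that is independent of the signals. Its estimate is a function of the bits and the seed.

*Assumption 1:* The process $\{(u_t,w_t)\}$ is stationary and ergodic, and $w_t$ is independent of $\phi_t$ for each $t$.

*Assumption 2:* There is no $h\ne0$ for which $h^\top\phi_t$ is almost surely constant.

Both signals may be coloured, discrete or heavy-tailed, and the noise may have an unknown offset. Assumption 2 holds for every nonconstant i.i.d. input. It is necessary even without quantization: if $h^\top\phi_t=a$, then $(b+h,w_t-a)$ and $(b,w_t)$ produce the same data.

### B. Identification Scheme for Dependent Inputs

The scheme rests on two ideas. The bits give unbiased and bounded estimates of suitable *nonlinear* functions of the unseen signals. These functions suffice to build an equation whose only solution is $b$.

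Let all thresholds $c_t,d_t$ be independent, with the Cauchy density $q(v)=1/(\pi(1+v^2))$. For a set $I$ of $p$ lags, write $x_t=(u_{t-n})_{n\in I}$ and $c_t^I=(c_{t-n})_{n\in I}$. Put
$$W(x)=e^{-\|x\|^2/2},\qquad \psi(v)=\arctan v.$$
Let $G$ be a polynomial times $W$. For $\beta\in\mathbb R^p$ let $F(y,x)=G(x)\psi(y-\beta^\top x)$. Writing $\partial_i=\partial/\partial x_i$, define
$$\langle G\rangle_t=(\partial_1\cdots\partial_pG)(c_t^I)\prod_{n\in I}\frac{s_{t-n}}{2q(c_{t-n})},$$
$$\langle G,\beta\rangle_t=(\partial_y\partial_1\cdots\partial_pF)(d_t,c_t^I)\,\frac{r_t}{2q(d_t)}\prod_{n\in I}\frac{s_{t-n}}{2q(c_{t-n})}.$$
The estimator can compute both quantities. Vector-valued $G$ are treated componentwise. Dividing a binary response by a threshold density is a known device [14], which we apply in all coordinates at once.

**Lemma 1.** *Conditionally on the signals, $\langle G\rangle_t$ has mean $G(x_t)$ and $\langle G,\beta\rangle_t$ has mean $G(x_t)\psi(y_t-\beta^\top x_t)$. There is a constant $C_G$ such that $|\langle G\rangle_t|\le C_G$, and such that $\langle G,\beta\rangle_t$ and its first two derivatives in $\beta$ are bounded by $C_G(1+\|\beta\|)^{p+2}$.*

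*Proof:* See Appendix A. ∎

Let $\hat A_0$, $\hat A_1$, $\hat H_0(\beta)$ and $\hat H_1(\beta)$ be the averages over $t=N+1,\dots,T$ of $\langle W\rangle_t$, $\langle xW\rangle_t$, $\langle W,\beta\rangle_t$ and $\langle xW,\beta\rangle_t$ respectively. Our estimating function is
$$m_T(\beta)=\hat A_0\hat H_1(\beta)-\hat A_1\hat H_0(\beta).\tag{1}$$
It estimates a weighted covariance between the regressor and a bounded function of the residual. Weights and bounded residual functions come from robust regression [15]. The identity below is of the pairwise-difference type used in [16].

**Lemma 2.** *Let $y=\beta_0^\top x+v$, where $x$, $x'$ and $v$ are independent and $x'$ is a copy of $x$. Put $A_0=\mathbb EW(x)$, $A_1=\mathbb E[xW(x)]$ and*
$$g(x)=(A_0x-A_1)W(x),\qquad m(\beta)=\mathbb E[g(x)\psi(y-\beta^\top x)].$$
*Then $\mathbb Eg(x)=0$ and, with $h=\beta_0-\beta$,*
$$m(\beta)=\tfrac12\mathbb E\Big[W(x)W(x')(x-x')\big\{\psi(v+h^\top x)-\psi(v+h^\top x')\big\}\Big].\tag{2}$$
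*In particular $m(\beta_0)=0$, and $h^\top m(\beta)>0$ unless $h^\top x$ is almost surely constant.*

*Proof:* We have $\mathbb Eg(x)=A_0A_1-A_1A_0=0$. Also
$$m(\beta)=\mathbb E[W(x)W(x')(x-x')\psi(v+h^\top x)].$$
Exchanging $x$ with $x'$ and averaging gives (2). Since $\psi$ is strictly increasing, the integrand of $h^\top m(\beta)$ is nonnegative, and it is positive when $h^\top x\ne h^\top x'$. ∎

> **Algorithm 1**
> - Draw independent standard Cauchy thresholds, and form (1) with $I=\{1,\dots,N\}$.
> - Let $\hat b_T$ be a zero of $m_T$ of least norm, with ties broken lexicographically. If there is no zero, set $\hat b_T=0$.

The algorithm needs no bound on $b$ and no information about the distributions. To describe its limit law, take $x=\phi_t$ and $v=w_t$ in Lemma 2, and set
$$J=\tfrac12\,\mathbb E[\psi'(w_t)]\;\mathbb E[W(x)W(x')(x-x')(x-x')^\top],$$
$$\zeta_t=\langle g,b\rangle_t-\mathbb E[\psi(w_t)]\,\langle g\rangle_t.$$
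The matrix $J$ is positive definite under Assumption 2.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\hat b_T\to b$ almost surely. Suppose in addition that $\{(u_t,w_t)\}$ is strongly mixing with summable coefficients, as is the case for i.i.d. signals. Then*
$$\|\hat b_T-b\|=O\Big(\sqrt{\log\log T/T}\Big)\quad\text{a.s.},$$
$$\sqrt T(\hat b_T-b)\xrightarrow{d}\mathcal N(0,J^{-1}\Gamma J^{-1}),\qquad \Gamma=\sum_{k\in\mathbb Z}\mathbb E[\zeta_0\zeta_k^\top].$$

*Proof:* See Appendix C. ∎

### C. Recursive Scheme for Independent Inputs

When the input is i.i.d. and independent of the noise, the quantity $y_t-b_nu_{t-n}$ is independent of $u_{t-n}$. Lemma 2 then applies with $I=\{n\}$, so each coefficient can be estimated separately. The current input $u_t$ can serve as the independent copy $x'$.

> **Algorithm 2**
> - Use the thresholds of Algorithm 1. Let $a_{0,t}$ and $a_{1,t}$ be $\langle W\rangle_t$ and $\langle xW\rangle_t$ for the lag set $\{0\}$.
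> - For $n=1,\dots,N$, start from $\hat b_{n,N+1}=0$ and, for $t\ge N+1$, compute
> $$\hat b_{n,t+1}=\Pi_t\Big(\hat b_{n,t}+\frac1t\big[a_{0,t}\langle xW,\hat b_{n,t}\rangle_t-a_{1,t}\langle W,\hat b_{n,t}\rangle_t\big]\Big).$$
> Here the brackets use $I=\{n\}$, and $\Pi_t$ is the projection onto $[-\log t,\log t]$.

This takes $O(N)$ operations per time slot and $O(N)$ memory at the estimator.

**Theorem 2.** *Let $\{u_t\}$ and $\{w_t\}$ be mutually independent i.i.d. sequences, with $u_t$ not almost surely constant. Then Algorithm 2 satisfies $\hat b_{n,t}\to b_n$ almost surely for $n=1,\dots,N$.*

*Proof:* See Appendix D. ∎

Theorem 2 covers every nondegenerate signal model treated in [8], including those for which quantizers with computation and storage were used there.

## III. Optimal Error for Independent Inputs

### A. Data Generating System and Model

The system and the quantizers are those of Section II-A. A finite-sample bound requires quantitative assumptions, which can still be stated without moments.

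*Assumption 3:* The inputs are i.i.d. The noise variables are independent of each other and of the inputs, but need not be identically distributed.

*Assumption 4:* There are known scales $\sigma,L>0$ and a number $\kappa\in(0,1)$ such that $\sigma\|b\|\le L$,
$$\mathbb P\big(|u_1|\le\sigma,\ |u_2|\le\sigma,\ |u_1-u_2|\ge\kappa\sigma\big)\ge\kappa,\tag{3}$$
and
$$\frac1{T-N}\sum_{t=N+1}^T\mathbb P\big(|y_t-b_nu_{t-n}|\le L\big)\ge\kappa,\qquad n=1,\dots,N.$$

We call (3) the spread condition. Deterministic noise sequences are allowed, and for small $\kappa$ most noise samples may be arbitrarily large.

### B. Identification Scheme for Known Scales

We again treat one coefficient at a time. Nearby outputs share up to $N-1$ inputs, so a direct variance bound for (1) loses a factor $N$. This loss is avoided at the true parameter. Because $\mathbb Eg(u_t)=0$, the relevant covariance at lag $k$ is of order $|b_{n-k}b_{n+k}|$, and these products sum to at most $\|b\|^2$.

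> **Algorithm 3**
> - Use thresholds $\sigma c_t$ and $Ld_t$, with $c_t,d_t$ independent standard Cauchy. This amounts to applying Section II-B to $u_t/\sigma$ and $y_t/L$.
> - For each $n$, form (1) with $I=\{n\}$. If $m_T(-2)m_T(2)<0$, let $\hat\beta_n$ be the zero in $[-2,2]$ located by bisection. Otherwise set $\hat\beta_n=0$.
> - Return $\hat b_n=L\hat\beta_n/\sigma$.

**Theorem 3.** *Under Assumptions 3 and 4, and for $T\ge2N$, Algorithm 3 satisfies*
$$\mathbb E(\hat b_n-b_n)^2\le C\,\frac{L^2}{\sigma^2}\Big(\frac1T+e^{-T/(CN)}\Big),\qquad n=1,\dots,N,$$
*where $C$ depends only on $\kappa$.*

*Proof:* See Appendix E. ∎

### C. Lower Bound for Adaptive Thresholds

The bound of Theorem 3 does not vanish with the noise. We now show that no adaptation of the thresholds can remove this effect.

Revealing the inputs or the outputs to the estimator does not give a useful bound here, because without noise this can turn bits into exact constraints on $b$. We therefore work with the bits themselves. Each sequence of bits corresponds to a polyhedron of input sequences, and a change of $b$ moves its faces. We construct a displacement of the inputs that follows this motion. If the system has three large taps, the displacement is steep only where three comparisons are nearly tied at once. This is rare enough for its cost to be finite.

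**Theorem 4.** *Let $N\ge3$, $T\ge N\log N$, $B,\sigma>0$ and $\sigma_w\ge0$. Let the input and noise be mutually independent i.i.d. sequences with known distributions $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,\sigma_w^2)$. Put*
$$R=\min\Big\{B^2,\ \frac NT\Big(B^2+\frac{\sigma_w^2}{\sigma^2}\Big)\Big\}.$$
*There is an absolute constant $C$ such that every threshold scheme satisfies*
$$\sup_{\|b\|\le B}\mathbb E\|\hat b-b\|^2\ge R/C.$$

*Proof:* See Appendices F and G. ∎

**Corollary 1.** *Fix $0<\kappa\le1/4$. Let $\mathcal C$ be the class of systems with $\|b\|\le B$ and with mutually independent i.i.d. inputs and noises satisfying $\mathbb Eu_t=0$, $\mathbb Eu_t^2\le\sigma^2$, $\mathbb Ew_t^2\le\sigma_w^2$ and (3). There is a constant $C_\kappa$ such that, for $N\ge3$ and $T\ge C_\kappa N\log N$,*
$$R/C_\kappa\le\inf_{\text{threshold schemes}}\ \sup_{\mathcal C}\ \mathbb E\|\hat b-b\|^2\le C_\kappa R.$$
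*The upper bound is attained with thresholds that do not depend on the data.*

*Proof:* For a $\mathcal N(0,\sigma^2)$ input and $\kappa\le1/4$, the probability in (3) is at least $0.68^2-0.69\times0.2>1/4$. The class therefore contains the systems of Theorem 4.

For the upper bound take $L=2(B^2\sigma^2+\sigma_w^2)^{1/2}$. Then $\mathbb E(y_t-b_nu_{t-n})^2\le L^2/4$, so Assumption 4 holds by Markov's inequality. For large $C_\kappa$, the exponential in Theorem 3 is at most $1/T$. Project the estimate of Algorithm 3 onto the ball of radius $B$. This cannot increase the error, and it bounds the squared error by $4B^2$. Summing over $n$ finishes the proof. ∎

*Remark 1:* With unquantized Gaussian data and $\sigma_w>0$, the error of least squares is asymptotically $N\sigma_w^2/(\sigma^2T)$. For large $T$, quantizing both signals therefore costs a worst-case factor of order $1+B^2\sigma^2/\sigma_w^2$. Quantizing only the output costs a constant factor [2].

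## IV. Conclusion

Quantizers that make one comparison per sample suffice to identify an FIR system of any order under Assumptions 1 and 2. For the class in Corollary 1, thresholds drawn in advance are minimax optimal up to a constant among all threshold schemes. Table I lists the guarantees.

**Table I: Summary of the schemes**

| Algorithm | Signals | Prior knowledge besides $N$ | Guarantee |
|---|---|---|---|
| 1 | Assumptions 1 and 2 | None | Strong consistency; rate $T^{-1/2}$ under summable mixing |
| 2 | Independent i.i.d. input and noise, nonconstant input | None | Strong consistency, recursive |
| 3 | Assumptions 3 and 4 | Scales $\sigma,L$ | Finite-sample bound; minimax order in Corollary 1 |

The lower bound does not cover $N\le2$. We have not controlled the growth in $N$ of the covariance in Theorem 1, nor proved a rate for Algorithm 2. The constants have not been optimized or examined numerically.

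## Appendix

Throughout, $C$ may change from line to line.

### A. Proof of Lemma 1

The derivative $\partial_y\partial_1\cdots\partial_pF(d,c)$ and its first two $\beta$-derivatives are finite sums of terms
$$P(c,\beta)\,W(c)\,\psi^{(k)}(d-\beta^\top c),\qquad k\ge1,$$
where $P$ is a polynomial of degree at most $p$ in $\beta$. We have $|\psi^{(k)}(v)|\le C_k/(1+v^2)$ and
$$1+d^2\le2\big(1+(d-\beta^\top c)^2\big)\big(1+\|\beta\|^2\|c\|^2\big).$$
Any polynomial in $c$ times $W(c)$ is bounded. Division by $q(d)\prod_iq(c_i)$ therefore gives the stated bounds, which also justify Fubini's theorem below.

If $f$ is continuously differentiable, $f'$ is integrable and $f(\infty)+f(-\infty)=0$, then
$$\tfrac12\int\operatorname{sgn}(v-c)f'(c)\,dc=f(v).\tag{4}$$
The $p+1$ thresholds in $\langle G,\beta\rangle_t$ are independent, and their densities cancel when we take the conditional mean. Apply (4) first in $d$. This is allowed because $\partial_1\cdots\partial_pF(d,c)$ tends to $\pm\frac\pi2\partial_1\cdots\partial_pG(c)$ as $d\to\pm\infty$. Then apply it in each $c_i$, where both limits are zero. The result is $F(y_t,x_t)$. The argument for $\langle G\rangle_t$ is the same without $d$.

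### B. Statement of Results Used

**(R1)** Let $\zeta_t$ be stationary, bounded and centred, with summable strong mixing coefficients. Then $\Gamma=\sum_k\mathbb E[\zeta_0\zeta_k^\top]$ converges, and $T^{-1/2}\sum_{t\le T}\zeta_t$ converges in law to the possibly degenerate $\mathcal N(0,\Gamma)$ [17, Ch. 18]. Moreover $\sum_{t\le T}\zeta_t=O(\sqrt{T\log\log T})$ almost surely [18].

**(R2)** Let $\zeta_1,\dots,\zeta_n\in[-M,M]$ with $n\ge N$, and suppose the variables within each residue class modulo $N$ are independent. Their average differs from its mean by at least $\tau$ with probability at most $2\exp(-\lfloor n/N\rfloor\tau^2/(2M^2))$ [19, Sec. 5].

**(R3)** (Salem–Zygmund, see [20, Ch. 6].) Let $N\ge2$ and $\mathcal M\subset\{0,\dots,N\}$, and let $\epsilon_m$ be independent uniform signs. With probability at least $1/2$,
$$\sup_\omega\Big|\sum_{m\in\mathcal M}\epsilon_me^{im\omega}\Big|\le C\sqrt{N\log N},$$
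where $C$ is absolute.

### C. Proof of Theorem 1

The thresholds are i.i.d. and independent of the signals, so the joint process is stationary and ergodic. Apply the ergodic theorem to the averages in (1) and their derivatives, at a countable dense set of $\beta$. Lemma 1 identifies the limits and gives equicontinuity. Hence, almost surely, $m_T\to m$ and $\nabla m_T\to\nabla m$ uniformly on compact sets. Here $m$ is the function of Lemma 2 with $x=\phi_t$, $v=w_t$ and $\beta_0=b$.

Fix such a sample path and $\rho\in(0,1)$. By Lemma 2 and Assumption 2, $(b-\beta)^\top m(\beta)>0$ for $\beta\ne b$. For large $T$ we thus have $(b-\beta)^\top m_T(\beta)>0$ on the sphere $\|\beta-b\|=\rho$. By Brouwer's theorem, $m_T$ has a zero inside this sphere, so $\|\hat b_T\|\le\|b\|+1$.

On the compact set $\{\|\beta\|\le\|b\|+1,\ \|\beta-b\|\ge\rho\}$, the function $\|m\|$ is bounded away from zero. For large $T$, therefore, $m_T$ has no zero there. Thus $\|\hat b_T-b\|<\rho$ eventually, which proves consistency.

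Differentiating (2) gives $\nabla m(b)=-J$. For large $T$ we have $m_T(\hat b_T)=0$, and hence
$$\hat b_T-b=J_T^{-1}m_T(b),\qquad J_T=-\int_0^1\nabla m_T\big(b+s(\hat b_T-b)\big)\,ds\to J\quad\text{a.s.}$$
Put $K_j=\hat H_j(b)-\mathbb E[\psi(w_t)]\hat A_j$ for $j=0,1$. Then
$$m_T(b)=\hat A_0K_1-\hat A_1K_0.$$
The summands of $K_j$ are bounded and stationary. They are centred by Lemma 1 and the independence of $w_t$ and $\phi_t$. Each depends on the signals and thresholds at $N+1$ consecutive times, so they inherit summable mixing coefficients.

Finally, $\hat A_j\to A_j$ almost surely, and $A_0K_1-A_1K_0$ is the average of the $\zeta_t$. Both remaining claims now follow from (R1) and Slutsky's lemma.

### D. Proof of Theorem 2

Fix $n$ and write $\beta_t=\hat b_{n,t}$. Let $H_t(\beta)$ be the square bracket in Algorithm 2, evaluated at $\beta$. The pair $(u_t,c_t)$ is independent of $(y_t,d_t,u_{t-n},c_{t-n})$. Lemma 1 therefore gives $\mathbb EH_t(\beta)=m(\beta)$, where $m$ is as in Lemma 2 with $x=u_{t-n}$ and $\beta_0=b_n$. Put
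$$Z_t(\beta)=(\beta-b_n)\big(H_t(\beta)-m(\beta)\big).$$

Consider only large $t$, and let constants depend on $N$ and $b_n$. By Lemma 1, on $|\beta|\le\log t$ we have $|H_t|\le C\log^3t$ and $|Z_t|+|Z_t'|\le C\log^4t$. Consequently $|\beta_t-\beta_{t-N}|\le C\log^3t/t$, and
$$\sum_t\frac{|Z_t(\beta_t)-Z_t(\beta_{t-N})|}{t}<\infty.$$

The iterate $\beta_{t-N}$ depends on inputs, noises and thresholds up to time $t-N-1$. The function $Z_t$ depends only on those at times $t-N,\dots,t$. Along each residue class modulo $N+1$, the variables $Z_t(\beta_{t-N})/t$ are thus martingale differences with summable variances. It follows that $\sum_tZ_t(\beta_t)/t$ converges almost surely.

Once $\log t\ge|b_n|$, the projection cannot increase the distance to $b_n$, so
$$(\beta_{t+1}-b_n)^2\le(\beta_t-b_n)^2-\frac2t(b_n-\beta_t)m(\beta_t)+\frac2tZ_t(\beta_t)+\frac{C\log^6t}{t^2}.$$
The last two terms form a convergent series, and $(b_n-\beta_t)m(\beta_t)\ge0$. Adding the tail of that series to $(\beta_t-b_n)^2$ gives a nonincreasing sequence that is bounded below. Hence $(\beta_t-b_n)^2$ converges, and $\sum_t(b_n-\beta_t)m(\beta_t)/t<\infty$.

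If the limit were positive, Lemma 2 and continuity would keep $(b_n-\beta_t)m(\beta_t)$ bounded away from zero for large $t$. This contradicts $\sum_t1/t=\infty$.

### E. Proof of Theorem 3

Rescale so that $\sigma=L=1$, and hence $\|b\|\le1$. Fix $n$, and put
$$v_t=y_t-b_nu_{t-n},\qquad \bar m(\beta)=A_0\,\mathbb E\hat H_1(\beta)-A_1\,\mathbb E\hat H_0(\beta).$$

*Step 1: Slope.* By Lemma 1, $\bar m$ is the average over $t$ of (2), with $v=v_t$ and $h=b_n-\beta$. Let $|\beta|\le2$, so that $|h|\le3$. The integrand of $h\bar m(\beta)$ is nonnegative. Restrict it to the event
$$|x|,|x'|,|v_t|\le1,\qquad |x-x'|\ge\kappa,$$
whose average probability is at least $\kappa^2$. On this event $W(x)W(x')\ge1/e$, and $\psi'\ge1/17$ between the two arguments of $\psi$. Since $34e<100$,
$$h\,\bar m(\beta)\ge\lambda h^2,\qquad\lambda=\kappa^4/100.\tag{5}$$

*Step 2: Variance at the true value.* Here let $\zeta_t=\langle g,b_n\rangle_t$, with average $\bar\zeta$. Then
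$$m_T(b_n)=\bar\zeta+(\hat A_0-A_0)\hat H_1(b_n)-(\hat A_1-A_1)\hat H_0(b_n).$$
The $\hat H_j(b_n)$ are bounded, and the $\hat A_j$ are averages of bounded i.i.d. variables. The last two terms therefore have second moment at most $C/T$.

Given the signals, the $\zeta_t$ are independent, because they use disjoint thresholds. For $k\ge1$ write $X=u_{t-n}$ and $X'=u_{t+k-n}$. Then
$$\mathbb E[\zeta_t\zeta_{t+k}]=\mathbb E\big[g(X)\psi(v_t)\,g(X')\psi(v_{t+k})\big].$$
Set $b_j=0$ for $j\notin\{1,\dots,N\}$, and condition on the noise and on all inputs except $X$ and $X'$. Then $v_t=a+b_{n-k}X'$ and $v_{t+k}=a'+b_{n+k}X$ for constants $a,a'$. The conditional expectation factors as
$$\mathbb E[g(X)\psi(a'+b_{n+k}X)]\cdot\mathbb E[g(X')\psi(a+b_{n-k}X')].$$
Now $\mathbb Eg(X)=0$, $\psi$ is 1-Lipschitz, and $|xg(x)|$ is bounded by an absolute constant. The product is therefore at most $C|b_{n+k}b_{n-k}|$ in absolute value. Since $\sum_{k\ge1}|b_{n+k}b_{n-k}|\le\|b\|^2\le1$ and $|\zeta_t|\le C$, we obtain
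$$\mathbb E\,m_T(b_n)^2\le C/T.\tag{6}$$

*Step 3: Location of the zero.* Let $\mathcal E$ be the event that
$$|m_T(b_n)|<\lambda/2\qquad\text{and}\qquad\sup_{|\beta|\le2}|m_T'(\beta)-\bar m'(\beta)|\le\lambda/2.$$
By Lemma 1, the $\hat A_j$, the $\hat H_j$ and their first two derivatives are bounded on $[-2,2]$ by an absolute constant. Take a grid in $[-2,2]$ of mesh $\lambda/C$, with $C$ large. Then $\mathcal E$ holds whenever the $\hat A_j$, the $\hat H_j(b_n)$ and the grid values of the $\hat H_j'$ are all within $\lambda/C$ of their means.

The summands at time $t$ depend only on $\phi_t,w_t,c_{t-n},d_t$, so (R2) applies. It gives $\mathbb P(\mathcal E^c)\le Ce^{-T/(CN)}$, with $C$ depending only on $\kappa$.

On $\mathcal E$, (5) and $\bar m(b_n)=0$ imply
$$\operatorname{sgn}(h)\,m_T(\beta)\ge\lambda|h|/2-|m_T(b_n)|,\qquad|\beta|\le2.$$
At $\beta=\pm2$ we have $|h|\ge1$, so $m_T(-2)>0>m_T(2)$. Every zero in $[-2,2]$ satisfies $|h|\le2|m_T(b_n)|/\lambda$. Outside $\mathcal E$ the error is at most $3$. Together with (6), this proves the theorem.

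### F. Sensitivity of the Bits in a Noise-Free System

In this appendix and the next, the $x_t$ are scalar i.i.d. $\mathcal N(0,1)$ variables. Let $\mathcal M=\{9,\dots,N-1\}$, which is empty for $N\le9$. Define the linear forms
$$X_t=x_t,\qquad Y_t=\theta_0(x_t+x_{t-1}+x_{t-2})+\sum_{m\in\mathcal M}\theta_mx_{t-m}.$$

Consider a deterministic decision tree with $K$ steps, which does not depend on $\theta$. Step $t$ compares first $X_t$ and then $Y_t$ with a threshold, and each threshold may depend on all earlier bits. Let $P_\theta(z)$ be the probability of the bit sequence $z\in\{\pm1\}^{2K}$.

**Lemma 3.** *Suppose that $1\le\theta_0\le2$ and $\sup_\omega|\sum_{m\in\mathcal M}\theta_me^{im\omega}|\le1/4$. Then, for each $k\in\{0\}\cup\mathcal M$,*
$$\sum_z\Big|\frac{\partial P_\theta(z)}{\partial\theta_k}\Big|\le C\sqrt K,$$
*where $C$ is absolute.*

We will write the derivative as the integral of the Gaussian divergence of a vector field. This principle is familiar from Malliavin calculus in statistics [21]. The work lies in constructing a field that respects adaptive thresholds.

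*Proof:* Let $x=(x_s)_{-N\le s\le K+2}$, with Gaussian density $\gamma$. Write $\mathcal G_t=\sigma(x_s:s\le t)$ and $\dot Y_t=\partial Y_t/\partial\theta_k$.

*Step 1: A surface formula.* Fixing $z$ fixes all the thresholds. Up to a null set, the inputs producing $z$ form a polyhedron $Q_z$ defined by $2K$ strict inequalities. Let $F_s$ be the face on which $Y_s$ equals its threshold, and let $r_s$ be the corresponding bit of $z$.

No two of the $2K$ hyperplanes are parallel. Under a change of $\theta$ of size $\delta$, the set on which two inequalities change truth value therefore has measure $o(\delta)$. The contribution of the single inequality for $Y_s$ is found by integrating over $x_s$ first. Hence $P_\theta(z)$ is continuously differentiable for $\theta_0>0$, and
$$\frac{\partial P_\theta(z)}{\partial\theta_k}=\sum_{s=1}^K\int_{F_s}\frac{r_s\dot Y_s}{\|\nabla Y_s\|}\,\gamma\,dS.\tag{7}$$

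*Step 2: The vector field.* For $1\le t\le K$, let $\mathcal T_t$ be the set of all thresholds that the tree could use in steps $t-4,\dots,t+2$, given the bits of $z$ up to step $t-5$. Steps outside $1,\dots,K$ are ignored. Thus $1\le|\mathcal T_t|\le2^{14}$. For a linear form $\ell$ put
$$\delta_t(\ell)=\min\{1,\operatorname{dist}(\ell(x),\mathcal T_t)\}.$$
Let $I_t=\{t-2,t-1,t\}$ and fix $\eta>0$. For $j\in I_t$ define
$$\chi_{tj}=\min\big\{\delta_t(\ell):\ \ell\in\{X_j,Y_j,Y_{j+1},Y_{j+2}\}\setminus\{Y_t\}\big\},\tag{8}$$
$$D_t=\delta_t(Y_t)+\sum_{j\in I_t}\chi_{tj},\qquad U_{tj}=\frac{\chi_{tj}}{D_t+\eta}.$$
Set $U_{tj}=0$ for $j\notin I_t$. The weight $U_{tj}$ is the share of a shift in $Y_t$ that is assigned to $x_j$. Finally, define
$$V_j=\frac1{\theta_0}\sum_{t=1}^K\xi_tU_{tj},\qquad \xi_t=\dot Y_t-\sum_{m\in\mathcal M}\theta_mV_{t-m}.\tag{9}$$
For $m\ge9$, the component $V_{t-m}$ involves only those $\xi_{t'}$ with $t'\le t-7$, so (9) is a valid recursion. The field $V$ is locally Lipschitz, and it and its gradient grow at most polynomially.

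We have $\sum_jU_{tj}\le1$ and $\sum_tU_{tj}\le3$. The Cauchy–Schwarz inequality then gives $\|V\|\le\sqrt3\|\xi\|$, with norms taken over the time index. Convolution with $(\theta_m)_{m\in\mathcal M}$ has $\ell^2$ operator norm at most $1/4$. Since $\sqrt3/4<1/2$, (9) yields
$$\|\xi\|\le2\|\dot Y\|\qquad\text{for every }x,\ z\text{ and }\eta.\tag{10}$$

*Step 3: Values on the faces.* On the face where $X_s$ equals its threshold, $\chi_{ts}=0$ whenever $s\in I_t$. Hence $V_s=0$, and $V$ is tangent to this face.

Now consider $F_s$. If $t\ne s$ and $j\in I_s\cap I_t$, then $Y_s$ appears in (8). Its threshold belongs to $\mathcal T_t$, because $|s-t|\le2$. Hence $U_{tj}=0$. Also $\delta_s(Y_s)=0$, so $\sum_jU_{sj}=D_s/(D_s+\eta)$. By (9), on $F_s$,
$$V\cdot\nabla Y_s=\frac{\xi_sD_s}{D_s+\eta}+\sum_{m\in\mathcal M}\theta_mV_{s-m}=\dot Y_s-\frac{\eta\,\xi_s}{D_s+\eta}.$$

Each $\chi_{sj}$ vanishes only on finitely many hyperplanes, none parallel to $F_s$. Thus $D_s>0$ almost everywhere on $F_s$. By (10) and dominated convergence, the Gaussian surface integral of the last term tends to zero as $\eta\to0$.

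The outward normal on $F_s$ is $-r_s\nabla Y_s/\|\nabla Y_s\|$. Applying the divergence theorem to $\gamma V$ and comparing with (7), we get
$$\frac{\partial P_\theta(z)}{\partial\theta_k}=\lim_{\eta\to0}\int_{Q_z}(x\cdot V-\operatorname{div}V)\,\gamma\,dx.\tag{11}$$

*Step 4: Orthogonality.* Let $S_\eta$ be the random variable that equals $x\cdot V-\operatorname{div}V$ on each $Q_z$, with $V$ built from that $z$. Then
$$S_\eta=\frac1{\theta_0}\sum_{t=1}^KM_t,\qquad M_t=\sum_{j\in I_t}\Big(x_j-\frac{\partial}{\partial x_j}\Big)(\xi_tU_{tj}).$$

The bits up to step $t-5$ are $\mathcal G_{t-5}$-measurable, and so is $\mathcal T_t$. The weights $U_{t'j}$ are $\mathcal G_{t'+2}$-measurable. Induction in (9) therefore shows that
$$\xi_t=\xi_t^0+\mathbf 1(k=0)(x_t+x_{t-1}+x_{t-2}),$$
where $\xi_t^0$ is $\mathcal G_{t-5}$-measurable.

Given $\mathcal G_{t-5}$, the product $\xi_tU_{tj}$ is thus a fixed locally Lipschitz function of the window $x^{(t)}=(x_{t-4},\dots,x_{t+2})$. In particular it has no jump when a bit inside the window changes, since $\mathcal T_t$ contains the thresholds of every branch. Gaussian integration by parts gives $\mathbb E[M_t\mid\mathcal G_{t-5}]=0$.

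As $M_t$ is $\mathcal G_{t+2}$-measurable, $\mathbb E[M_tM_{t'}]=0$ for $|t-t'|\ge7$. Consequently
$$\mathbb ES_\eta^2\le13\sum_{t=1}^K\mathbb EM_t^2.\tag{12}$$

*Step 5: Near ties.* Each distance used in $D_t$ is 2-Lipschitz in each window coordinate. Hence $|\partial U_{tj}/\partial x_j|\le10/D_t$ almost everywhere, and
$$|M_t|\le C\,(1+|\xi_t^0|)\,(1+\|x^{(t)}\|^2)\,(1+D_t^{-1}).\tag{13}$$

Suppose that $D_t\le\tau<1$. Then $Y_t$ is within $\tau$ of $\mathcal T_t$, and so is a form from each of the three lists in (8). No form belongs to all three lists. Therefore at least three distinct forms among
$$X_{t-2},\ X_{t-1},\ X_t,\ Y_{t-2},\dots,Y_{t+2}$$
are within $\tau$ of $\mathcal T_t$.

Given $\mathcal G_{t-5}$, each of these $Y_s$ is a constant plus $\theta_0(x_s+x_{s-1}+x_{s-2})$. Any three of the eight forms have linearly independent linear parts in the window. Indeed, a single $Y_s$ has three nonzero coefficients, which two $X$'s cannot cancel. A combination involving two or more $Y$'s has at least two nonzero coefficients, its first and its last, which one $X$ cannot cancel.

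There are finitely many triples and $\theta_0\in[1,2]$, so their conditional joint densities are bounded by an absolute constant. A union bound over the triples and over $\mathcal T_t^3$ gives
$$\mathbb P(D_t\le\tau\mid\mathcal G_{t-5})\le C\tau^3,\qquad\text{and hence}\qquad\mathbb E[D_t^{-5/2}\mid\mathcal G_{t-5}]\le C.$$

Hölder's inequality with exponents $5$ and $5/4$, applied to the square of (13), now gives
$$\mathbb E[M_t^2\mid\mathcal G_{t-5}]\le C(1+|\xi_t^0|)^2.$$
By (10) and $\mathbb E\dot Y_t^2\le3$, we have $\sum_t\mathbb E(\xi_t^0)^2\le CK$. Thus (12) gives $\mathbb ES_\eta^2\le CK$, uniformly in $\eta$. Finally, (11) implies
$$\sum_z\Big|\frac{\partial P_\theta(z)}{\partial\theta_k}\Big|\le\sup_{\eta>0}\mathbb E|S_\eta|\le C\sqrt K.\qquad∎$$

### G. Proof of Theorem 4

Dividing both signals by $\sigma$, we may assume $\sigma=1$. We use Assouad's hypercube method [22] twice, in the following form. Suppose two parameters differ by $2a$ in one coordinate, and the corresponding laws of the data are at total variation distance at most $1/2$. Then the two mean squared errors for that coordinate sum to at least $a^2$. This holds because the two squared errors always sum to at least $2a^2$, and the laws have common mass at least $1/2$.

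*The term due to quantization.* Set
$$b_1=b_2=b_3=\frac B4\theta_0,\qquad b_{m+1}=\frac B4\theta_m\quad(m\in\mathcal M),$$
and let the other coefficients be zero. With $x_t=u_{t-1}$ we have $y_t=BY_t/4+w_t$.

Condition on the seed and the whole noise sequence, and absorb $w_t$ and the factor $B/4$ into the output thresholds. After we add unused comparisons of $X_1$ and $Y_{T+1}$, the scheme is a decision tree as in Appendix F, with $K=T+1$.

Let $a=a_*/\sqrt T$, where $a_*\le1/16$ is a small absolute constant. Consider the hypercube
$$\theta_0=\tfrac32+a\epsilon_0,\qquad\theta_m=a\epsilon_m\quad(m\in\mathcal M),\qquad\epsilon_k\in\{\pm1\}.$$
Its dimension is $1+|\mathcal M|\ge N/9$. At every vertex $\|b\|^2\le(B^2/16)(12+Na^2)\le B^2$.

Call a vertex good if $\sup_\omega|\sum_{m\in\mathcal M}\theta_me^{im\omega}|\le1/8$. By (R3) and $T\ge N\log N$, at least half of the vertices are good when $a_*$ is small enough. In each coordinate direction, at least half of the edges then have a good endpoint.

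Along such an edge the supremum is at most $1/8+2a\le1/4$, so Lemma 3 applies throughout. The total variation distance between the laws at its endpoints is at most $aC\sqrt{T+1}$, which is at most $1/2$ for small $a_*$.

Under the uniform prior on the vertices, each coordinate of $\theta$ therefore has Bayes risk at least $a^2/4$. This holds for every value of the seed and the noise, and so also after averaging over them. We conclude that
$$\sup_{\|b\|\le B}\mathbb E\|\hat b-b\|^2\ge\frac{B^2}{16}\cdot\frac N9\cdot\frac{a_*^2}{4T}.\tag{14}$$

*The term due to noise.* Suppose $\sigma_w>0$, and reveal the seed, all inputs and $y_1,\dots,y_T$ to the estimator. Take $b\in\{\pm a\}^N$, where now $a^2=\min\{B^2/N,\sigma_w^2/(4T)\}$. Neighbouring vertices have Kullback–Leibler divergence $2a^2T/\sigma_w^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence
$$\sup_{\|b\|\le B}\mathbb E\|\hat b-b\|^2\ge\frac12\min\Big\{B^2,\frac{N\sigma_w^2}{4T}\Big\}.\tag{15}$$
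This is trivially true for $\sigma_w=0$ as well. The larger of the bounds (14) and (15) is at least $R/C$, which proves the theorem.
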